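# Monotone Learning at Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is *monotone* if, under every distribution, an extra example never increases its expected risk. Bousquet et al. (2022) showed that any classification algorithm can be made monotone at an additive cost of $O(\sqrt{\log n/n})$. They left open whether monotone learners can attain optimal rates, and which other losses admit such a transformation. We address both questions, and relate our update for general losses to *relative pessimism*, a principle for safe policy improvement in offline reinforcement learning. We prove that *1)* monotone learners attain the optimal rates $d/n$ and $\sqrt{d/n}$ for every class of VC dimension $d$, and *2)* a transformation exists for every bounded loss on a finite or totally bounded prediction space, with cost $O(\log n/n)$ for the squared loss. Some restriction on the loss is necessary: we exhibit a problem of VC dimension two with no consistent monotone learner.

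## 1 Introduction

Learning theory provides many risk bounds that decrease with the sample size. The risk itself need not decrease. Even empirical risk minimization (ERM) can become worse in expectation when it receives more data (Loog et al., 2019).

It is therefore natural to seek a transformation that turns any learner into one that *1)* never becomes worse with more data, whatever the distribution, and *2)* learns as fast as the original. Versions of this problem were posed by Devroye et al. (1996) and Viering et al. (2019).

Known methods meet only part of this goal. Mhammedi (2021) treats bounded losses and obtains fast rates, but monotonicity holds with high probability, or in expectation up to an additive error. Pestov (2022) gives an exactly monotone, universally consistent binary classifier. The strongest general result we know is the transformation of Bousquet et al. (2022). It is specific to the zero-one loss, and its cost exceeds both optimal PAC rates. Appendix A discusses further work.

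Our goal of safe improvement over a baseline follows the relative pessimism of Cheng et al. (2022). Their actor plays against a critic who minimizes the actor's advantage over a baseline. The resulting policy is safe for every degree of pessimism, and competitive with every policy that the baseline covers. Our update for general losses solves a version of this game on one example at a time, with the current predictor as the baseline. Safety then becomes an exact identity in expectation. To make the learner competitive, we arrange for the current predictor to cover whatever the original learner may propose next.

The table lists the resulting additive costs, up to constants. Here $R$ is the risk of the original learner on $\Theta(n)$ examples.

| Loss | Bousquet et al. (2022) | This paper |
|---|---|---|
| Binary zero-one | $\sqrt{\log n/n}$ | $\sqrt{R/n}+1/n$ |
| Zero-one, any finite label set | $\sqrt{\log n/n}$ | $\sqrt{R\log n/n}+\log n/n$ |
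| Squared, on $[0,1]$ | not covered | $\log n/n$ |
| Bounded, $k$ possible predictions | not covered | $\sqrt{R\log(nk)/n}+\log(nk)/n$ |
| Bounded, unrestricted | not covered | impossible |

## 2 Preliminaries

**Prediction problems.** Examples $z=(x,y)$ are drawn i.i.d. from an unknown distribution $D$. Predictions lie in a standard Borel space $\mathcal A$, and the loss $\ell(a,z)\in[0,1]$ is known and measurable. A *policy* $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mathcal A$ to each $x$. We write
$$\ell(\pi,z)=\mathbb E_{a\sim\pi(\cdot|x)}\ell(a,z),\qquad L(\pi)=\mathbb E_{z\sim D}\,\ell(\pi,z).$$
Both quantities are linear in $\pi$. Inequalities between policies are inequalities between measures at every $x$. A policy can be realized by drawing a deterministic predictor at random, with the same expected risk.

**Monotone learning.** A learner $M$ maps a sample $S_n$ of size $n$ and private randomness to a policy. Its learning curve is $R_n(M)=\mathbb E\,L(M(S_n))$. We call $M$ *monotone* if $R_{n+1}(M)\le R_n(M)$ for every $n\ge0$ and every $D$. The learner $A$ to be transformed is accessed only as a black box.

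**Coverage.** Our general result uses an analogue of single-policy concentrability (Rashidinejad et al., 2021).

**Assumption 1 (Coverage).** There are a known policy $\mu$ and known numbers $C_m\ge1$ such that $A(S_m)\le C_m\mu$ for every sample of size $m=2^j$, $j\ge0$.

This places no condition on $D$. If $|\mathcal A|=k$, every learner satisfies it with uniform $\mu$ and $C_m=k$.

More generally, suppose $\mathcal A$ is totally bounded under the distance $\sup_z|\ell(a,z)-\ell(a',z)|$. This includes all continuous losses on compact domains. Round the predictions of $A(S_m)$ to an $\eta_m$-net of size $N_m$, which costs at most $\eta_m$. Let $\mu$ give weight $1/(2m)$ to the uniform distribution on that net, for $m=1,2,4,\dots$. Then Assumption 1 holds with $C_m=2mN_m$.

## 3 A Game for Exact Improvement

### 3.1 A One-Example Game

Let the current policy be a mixture $\pi=\sum_i p_i\pi_i$ with positive weights. Given a fresh example $z$, put $\ell_i=\ell(\pi_i,z)$. An actor chooses new weights $p'$, and a critic responds with a real vector $f$ of hypothetical losses:
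$$\max_{p'}\ \min_f\ \sum_i(p_i-p'_i)f_i+\frac\beta2\sum_i p_i(f_i-\ell_i)^2.\tag{1}$$
The first term is the improvement over the current policy according to the critic. The second holds the critic to the data. This is a zero-sum, one-step version of the game of Cheng et al. (2022).

### 3.2 Relative Pessimism and Monotonicity

**Proposition 2.** For every $\beta\in(0,1]$, the solution of (1) is
$$p_i'=p_i\big(1+\beta(\ell(\pi,z)-\ell_i)\big).$$
Under every $D$, the policy $\pi'=\sum_ip_i'\pi_i$ satisfies
$$\mathbb E_zL(\pi')=L(\pi)-\beta\sum_ip_i\big(L(\pi_i)-L(\pi)\big)^2\le L(\pi).$$

*Proof.* The critic's best response is $f_i=\ell_i+(p_i'-p_i)/(\beta p_i)$. The actor therefore maximizes the strictly concave function
$$\sum_i(p_i-p_i')\ell_i-\frac1{2\beta}\sum_i\frac{(p'_i-p_i)^2}{p_i}.$$
The stated $p'$ is its stationary point subject to $\sum_ip_i'=1$, and it is nonnegative. Finally, $\mathbb E p_i'=p_i(1+\beta(L(\pi)-L(\pi_i)))$. Multiply by $L(\pi_i)$ and sum. ∎

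The update is a form of the Prod rule, and its improvement property is familiar from learning automata (Appendix A). Since the property holds for every $\beta$, we may tune $\beta$ on past data without losing monotonicity.

**Admitting a new policy.** The game only reweights existing components, and mixing in an untested proposal $q$ could increase the risk. Suppose, however, that $\pi\ge pq$ for some $p\in(0,1)$. Then
$$\pi=(1-p)\pi^\circ+pq,\qquad \pi^\circ=\frac{\pi-pq}{1-p},\tag{2}$$
and $\pi^\circ$ is a policy. A covered proposal is thus already a component of the current policy, and it can enter the game without any change in the predictions. The statistical cost will depend on $p$ only through $\log(1/p)$.

## 4 Monotone Learners

We first give the construction for general losses. We then remove the logarithmic factors for binary classification.

### 4.1 General Losses

#### 4.1.1 Algorithm

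Algorithm 1 repeats the game between the two components in (2). It divides the weight of $q$ among several values of $\beta$.

> **Algorithm 1: Duel$(\pi,q,p,m)$**
>
> **Input:** policies with $\pi\ge pq$, where $0<p\le1/2$, and a power of two $m$.
> 1. Define $\pi^\circ$ by (2). Set $I=\log_2(2m)$. For $i=1,\dots,I$, set $\beta_i=2^{-i}$ and $p_i=p/I$. Set $w=1-p$.
> 2. For each of $m$ fresh examples $z$:
>    - Set $Z=\ell(\pi^\circ,z)-\ell(q,z)$.
>    - Update $p_i\leftarrow p_i(1+\beta_iwZ)$ for all $i$.
>    - Set $w\leftarrow1-\sum_ip_i$ and $\pi\leftarrow w\pi^\circ+(1-w)q$.

Algorithm 2 keeps a reserve of the reference policy $\mu$. In each round it releases half of the reserve, which suffices to cover the next proposal.

> **Algorithm 2: Monotone transformation**
>
> Initialize $\pi=\mu$ and $\varepsilon=1$. For $m=1,2,4,\dots$:
> 1. Set $\pi\leftarrow\dfrac{(1-\varepsilon)\pi+(\varepsilon/2)\mu}{1-\varepsilon/2}$, and then $\varepsilon\leftarrow\varepsilon/2$.
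> 2. Read two fresh blocks $S,S'$ of size $m$, and set $q=A(S)$.
> 3. Update $\pi$ by Duel$(\pi,q,1/(2mC_m),m)$.
>
> When the sample runs out, output $(1-\varepsilon)\pi+\varepsilon\mu$.

The block $S'$ is used only by the variants in Theorem 4.

#### 4.1.2 Theoretical Guarantees

For $n\ge3$, let $m$ be the block size of the last completed round. The rounds up to that one use $6m-3$ examples, so $n/12<m\le n$.

**Theorem 3.** Under Assumption 1, Algorithm 2 defines a monotone learner $M$. Let $\Lambda=\log(4m^2C_m)$.

(i) For every $D$,
$$R_n(M)\le R_m(A)+16\sqrt{\frac{R_m(A)\Lambda}{m}}+\frac{33\Lambda}{m}.$$

(ii) Suppose that $\pi^*$ minimizes $L$, and that for some $B\ge1$ and $\kappa\in(0,1]$ every policy satisfies the Bernstein condition
$$\mathbb E\big(\ell(\pi,z)-\ell(\pi^*,z)\big)^2\le B\big(L(\pi)-L(\pi^*)\big)^\kappa.$$
Then
$$R_n(M)-L(\pi^*)\le2\big(R_m(A)-L(\pi^*)\big)+130\,(B\Lambda/m)^{1/(2-\kappa)}.$$

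The algorithm does not need to know $B$ or $\kappa$. For totally bounded $\mathcal A$, choose $\eta_m\to0$ slowly enough that $\log N_m=o(m)$. Part (i) then turns every consistent learner into a consistent monotone one.

Two common losses admit sharper bounds.

**Theorem 4.** In each setting below, every learner $A$ can be transformed into a monotone learner $M$ that satisfies the stated bound for every $D$. All constants are absolute.

(i) For the zero-one loss with any finite number of labels,
$$R_n(M)\le R_m(A)+O\Big(\sqrt{R_m(A)\log(2m)/m}+\log(2m)/m\Big).$$

(ii) For the squared loss with predictions and labels in $[0,1]$,
$$R_n(M)\le R_m(A)+O\big(\log(2m)/m\big).$$

**Comparison with prior results.** Part (i) matches the cost in Bousquet et al. (2022) in the worst case and improves it when the risk is small. Part (ii) has leading constant one and does not assume a well-specified model. It therefore preserves oracle inequalities for misspecified regression, up to $O(\log n/n)$ and a constant factor in the sample size.

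**Proof sketch.** Releasing the reserve leaves the output unchanged, and every other update is an instance of Proposition 2. This gives monotonicity. Since no $p_i$ can exceed one, the average risk during a duel is not much larger than $L(q)$. By monotonicity, the last iterate is at least as good in expectation as the average. Details are in Appendix B.

### 4.2 Optimal Rates for Binary Classification

A duel pays a logarithm because the proposal starts with a small weight. For binary labels we can avoid this cost. We switch between classifiers outright, and pay for mistaken switches by deliberately withholding some accuracy. This outline follows Pestov (2022) and Bousquet et al. (2022). The new step is to choose the amount withheld adaptively: we reduce a classifier's advantage over a coin flip to a pessimistic estimate of that advantage.

Let the labels be $\pm1$. We may assume that $A$ outputs a deterministic classifier, possibly drawn at random. The *correlation* of $h$ is $g(h)=\mathbb E[yh(x)]=1-2L(h)$, and $\hat g_S(h)$ is its empirical value on a block $S$. For $v\in[0,1]$ and $t\in[-1,1]$, define
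$$s_m(v)=\sqrt{\frac{1-v}{m}}+\frac1m,\qquad \psi_m(t)=\frac{t}{|t|+s_m(|t|)}.$$
The quantity $t\psi_m(t)$ is nonnegative and lies between $|t|-s_m(|t|)$ and $|t|$. It is a smooth pessimistic estimate of the advantage, and it is exact at the baseline $t=0$.

> **Algorithm 3: Binary transformation**
>
> Let $K=10^{10}$ and let $h$ be any fixed classifier. The initial output is $h$ or $-h$ with equal probability. For $m=1,K,K^2,\dots$:
> 1. Read four fresh blocks $T_1,\dots,T_4$ of size $m$, and set $h'=A(T_1)$.
> 2. If $|\hat g_{T_2}(h')|>|\hat g_{T_3}(h)|$, set $h\leftarrow h'$.
> 3. Set the output to $h$ with probability $\big(1+\psi_m(\hat g_{T_4}(h))\big)/2$, and to $-h$ otherwise.
>
> When the sample runs out, return the latest output.

**Theorem 5.** For every $A$, Algorithm 3 defines a monotone learner $M$. For $n\ge4$, the last completed round has $n/(5K)<m\le n$, and every $D$ satisfies
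$$R_n(M)\le R_m(A)+20\sqrt{R_m(A)/m}+14/m.$$

The proof is in Appendix C. We have not optimized $K$.

**Corollary 6.** Every class of VC dimension $d\ge1$, under the usual measurability conditions, has a monotone learner with expected risk $O(d/n)$ on realizable distributions. It also has a monotone learner with expected excess risk $O(\sqrt{d/n})$ on all distributions.

*Proof.* The one-inclusion graph learner has expected risk at most $d/(m+1)$ in the realizable case (Haussler et al., 1994). Extend it arbitrarily to non-realizable samples. ERM has expected excess risk $O(\sqrt{d/m})$ (Talagrand, 1994). Apply Theorem 5 to each. ∎

Both rates are minimax optimal even among non-monotone learners. Both of our learners are monotone under all distributions, realizable or not.

## 5 Limits of Monotone Learning

We now show that coverage cannot simply be dropped. For a field $\mathbb F$, let $\mathcal H_{\mathbb F}$ consist of the indicators of the lines $\{(t,a_0+a_1t):t\in\mathbb F\}$ in $\mathbb F^2$. Two points determine a line, so this class has VC dimension two. Hence ERM has excess zero-one risk $O(1/\sqrt n)$, uniformly over the fields below. A learner is *proper* if it outputs a possibly random member of the class.

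**Theorem 7.** Let $M$ be a monotone proper learner for $\mathcal H_{\mathbb F}$.

(i) If $|\mathbb F|=r$ is finite and $r\ge32$, then for every $n\ge1$ there is a distribution on which $M$ has expected excess risk at least
$$\min\Big\{\frac14,\ \frac18\sqrt{\frac{\log(r/2)}n}\Big\}.$$

(ii) If $\mathbb F=\mathbb R$, there is a single distribution on which $M$ has expected excess risk $1/2$ for all $n\ge1$.

Proper learning is itself a prediction problem as in Section 2. Take $\mathcal A=\mathcal H_{\mathbb F}$, use a trivial context, and regard the entire labeled point as $y$.

Part (ii) therefore gives a bounded loss for which ERM is consistent and no monotone learner is. In part (i), Assumption 1 holds with $C_m=r^2$. For large $r$ and $\log r\le n\le r$, it shows that the worst-case cost $\sqrt{\Lambda/m}$ in Theorem 3 is optimal up to a constant. The proof is in Appendix D.

## 6 Discussion and Conclusion

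For binary classification, exact monotonicity costs only a constant factor in the minimax rates. For general losses, the cost is controlled by the logarithm of a coverage coefficient, and it can be unavoidable even in VC dimension two. Properness also matters. No consistent monotone learner has outputs in $\mathcal H_{\mathbb R}$. Yet Algorithm 3 applied to ERM attains the optimal agnostic rate using only lines and their complements.

Several questions remain. Total boundedness is a sufficient condition, and we do not characterize all losses that admit a transformation. Our learners are randomized, as are those of Bousquet et al. (2022), and our guarantees concern expected risk under bounded losses. The additive $1/n$ term does not preserve exponential distribution-dependent rates. Finally, we do not know whether the logarithms in Theorem 4 are necessary.

## A Related Works

One line of work accepts a new predictor only after it passes a statistical test (Viering et al., 2020; Mhammedi, 2021). False acceptances leave a small error in the monotonicity inequality. Another proves monotonicity for particular estimators under particular distributions, such as tuned ridge regression (Nakkiran et al., 2021) and well-specified Gaussian maximum likelihood (Sellke and Yin, 2025).

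The closest works are Pestov (2022) and Bousquet et al. (2022). Geometrically growing blocks, the pair $\{h,-h\}$, and decreasing noise that pays for false acceptances all come from their constructions. Algorithm 3 adds a noise level adapted to the classifier's advantage and variance. Algorithm 2 works differently: the decomposition (2) removes the need for acceptance tests.

Relative pessimism and its robustness to $\beta$ are due to Cheng et al. (2022). Optimizing worst-case improvement over a baseline appears earlier in Petrik et al. (2016). The update in Proposition 2, the use of several learning rates, and the logarithmic potential in Lemma 8 belong to the Prod family (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Sani et al. (2014) use Prod to protect a baseline in online learning. Expected one-step improvement over a fixed set of actions is known as absolute expediency (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). Our use of a line segment for the squared loss follows the star algorithm of Audibert (2007).

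## B Guarantees for General Losses

### B.1 Analysis of a Duel

**Lemma 8.** Run Duel$(\pi,q,p,m)$ with fixed inputs, and define
$$\Delta=L(\pi)-L(q),\qquad V=\mathbb E\big(\ell(\pi,z)-\ell(q,z)\big)^2,\qquad\Lambda=\log(2m/p).$$
The risks of the iterates form a supermartingale. For every $\beta\in(0,1/2]$, the final policy satisfies
$$\mathbb E L(\pi_{\rm end})\le L(q)+\frac{4\Lambda}{\beta m}+(8\beta V-\Delta_+)_+,\tag{3}$$
where $u_+=\max\{u,0\}$.

*Proof.* We have $|Z|\le1$ and $\beta_i\le1/2$. Each $p_i$ is multiplied by $1+\beta_iwZ$, and $w$ is multiplied by $1-Z\sum_i\beta_ip_i$. Thus all weights stay positive and sum to one.

The total weight of $q$ is multiplied by $1+\bar\beta wZ$, where $\bar\beta=\sum_i\beta_ip_i/\sum_ip_i$ depends only on earlier examples. This is the update of Proposition 2 for the components $\pi^\circ$ and $q$. The supermartingale claim follows. It implies (3) when $\Delta\le0$, so assume $\Delta>0$.

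By (2), $Z=(\ell(\pi,z)-\ell(q,z))/(1-p)$, where $\pi$ is the input policy. Hence
$$\Delta':=\mathbb EZ\ge\Delta,\qquad \mathbb EZ^2\le4V.$$
Let $w_t$ be the value of $w$ before example $t$. The final $p_i$ is at most one, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Therefore
$$\beta_i\sum_{t=1}^mw_tZ_t-\beta_i^2\sum_{t=1}^mw_t^2Z_t^2\le\log(I/p)\le\Lambda.$$
Put $\bar w=m^{-1}\sum_t\mathbb Ew_t$. Since $w_t\in[0,1]$ is independent of $Z_t$, taking expectations gives
$$\bar w\Delta'\le\frac{\Lambda}{\beta_im}+4\beta_i\bar wV.$$
Double this inequality and subtract $\bar w\Delta'$:
$$\bar w\Delta'\le\frac{2\Lambda}{\beta_im}+\bar w(8\beta_iV-\Delta')\le\frac{2\Lambda}{\beta_im}+(8\beta_iV-\Delta)_+.$$

The policy before example $t$ has risk $L(q)+w_t\Delta'$. By the supermartingale property, $\mathbb EL(\pi_{\rm end})\le L(q)+\bar w\Delta'$. If $\beta\ge1/(2m)$, choose $\beta_i\in(\beta/2,\beta]$ to obtain (3). For smaller $\beta$, the right side of (3) exceeds one. ∎

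### B.2 Proof of Theorem 3

Step 1 of Algorithm 2 preserves $(1-\varepsilon)\pi+\varepsilon\mu$. After it, $\varepsilon=1/(2m)$ and $\pi\ge\mu/(2m)$. Assumption 1 then gives $\pi\ge q/(2mC_m)$, so the duel is well defined. Step 2 does not change the output. In step 3, $\varepsilon$ is fixed and Lemma 8 applies conditionally on the past. Thus $M$ is monotone. Consequently, for the last completed round,
$$R_n(M)\le\mathbb EL(\pi_{\rm end})+\frac1{2m}.\tag{4}$$

(i) Losses lie in $[0,1]$, so $V\le L(\pi)+L(q)\le\Delta_++2L(q)$. For $\beta\le1/8$, inequality (3) gives
$$\mathbb E[L(\pi_{\rm end})\mid\pi,q]\le L(q)+\frac{4\Lambda}{\beta m}+16\beta L(q).\tag{5}$$
Take expectations and set $\beta=\min\{1/8,\sqrt{\Lambda/(4mR_m(A))}\}$. The last two terms sum to at most $16\sqrt{R_m(A)\Lambda/m}+32\Lambda/m$. Now apply (4) and $\Lambda\ge1$.

(ii) Let $\rho=(B\Lambda/m)^{1/(2-\kappa)}$. The claim is trivial if $\rho>1$, so assume $\rho\le1$. Then $1/m\le\rho$. Put $e=L(q)-L(\pi^*)$. Applying the Bernstein condition to $\pi$ and $q$ gives $V\le4B(e+\Delta_+)^\kappa$. With $\beta=\rho^{1-\kappa}/(32B)$,
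$$8\beta V\le\rho^{1-\kappa}(e+\Delta_+)^\kappa\le\rho+e+\Delta_+,\qquad\frac{4\Lambda}{\beta m}=128\rho.$$
By (3), the conditional excess risk of $\pi_{\rm end}$ is at most $2e+129\rho$. Take expectations and apply (4). ∎

### B.3 Proof of Theorem 4

**Zero-one loss.** Let there be $k$ labels and let $\mu$ be uniform. Draw a deterministic classifier $q$ from $A(S)$, and put $\alpha=1-L(q)$. We run the duel with $p=1/(4m^2)$. If $k\le2m$, this is valid because $\pi\ge\mu/(2m)\ge q/(2mk)$.

If $k>2m$, we insert one update before the duel. Let $\hat\alpha$ be the accuracy of $q$ on $S'$, put $\xi=\hat\alpha-1/k$, and set
$$\pi\leftarrow\pi+\frac{\xi}{2m}(q-\mu).$$
This preserves total mass. The new $\pi$ is nonnegative in both possible cases:

- If $\xi\ge0$, it is at least $\xi q/(2m)$, because $\xi\le1$.
- If $\xi<0$, the subtracted measure is $|\xi|q/(2m)\le q/(2mk)\le\mu/(2m)$.

Since $L(\mu)=1-1/k$, the expected change in $L(\pi)$ is $-(\alpha-1/k)^2/(2m)$. Monotonicity is therefore preserved.

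If $\hat\alpha>0$, then $\xi\ge1/m-1/k\ge1/(2m)$, so $\pi\ge pq$ and we run the duel. Inequality (5) holds with $\Lambda=\log(8m^3)$. If $\hat\alpha=0$, we discard the duel's $m$ examples and leave $\pi$ unchanged. Its risk is at most $1=L(q)+\alpha$, so this case adds at most $\alpha(1-\alpha)^m\le1/m$ to the expected risk. Optimizing $\beta$ as before proves (i).

**Squared loss.** Let $\mu$ give weight $1/(2m)$ to the uniform distribution on $\{0,1/m,\dots,1\}$, for $m=1,2,4,\dots$. Every predictor with values in this grid is covered with $C_m=2m(m+1)$. We change only the proposal in step 2, so monotonicity follows as in Theorem 3.

Let $f_0(x)$ and $f_1(x)$ be the mean predictions of $\pi$ and $A(S)$. Put $f_\theta=(1-\theta)f_0+\theta f_1$. Let $f^*$ minimize the risk over $\theta\in[0,1]$. By convexity, $L(f^*)\le L(A(S))$.

For the squared loss on $[0,1]$, the exponentially weighted average forecaster with learning rate $1/2$ has regret at most $2\log J$ against $J$ experts (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Run it on $S'$ with experts $f_0,f_{1/m},\dots,f_1$, and let $\hat f$ be the average of its $m$ predictors. Then $\hat f$ lies on the segment. The proposal $q$ is $\hat f$ rounded to the nearest grid value.

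Put $e=L(\hat f)-L(f^*)+1/m$. The loss is convex and 2-Lipschitz, so
$$\mathbb Ee\le\frac{2\log(m+1)+2}{m},\qquad L(q)\le L(f^*)+e.$$
First-order optimality gives $\mathbb E(f(x)-f^*(x))^2\le L(f)-L(f^*)$ for every $f$ on the segment. Apply this to $f_0$ and add the mean conditional variance of $a\sim\pi(\cdot|x)$ to both sides. Apply it also to $\hat f$ and account for rounding. The results are
$$\mathbb E(a-f^*(x))^2\le L(\pi)-L(f^*)\le\Delta+e,\qquad \mathbb E(q(x)-f^*(x))^2\le2e.$$
It follows that $V\le4\,\mathbb E(a-q(x))^2\le8\Delta+24e$. With $\beta=1/64$, inequality (3) bounds the conditional risk of $\pi_{\rm end}$ by
$$L(f^*)+4e+256\Lambda/m.$$
Here $\Lambda=O(\log(2m))$. Taking expectations and applying (4) proves (ii). ∎

## C Guarantees for Binary Classification

### C.1 Concentration Analysis

Let $\hat g$ be the mean of $m$ independent signs with mean $v\in[0,1]$. Put $\hat v=|\hat g|$ and $s=s_m(v)$. The definition of $s_m$ gives, for all $t\in[0,1]$,
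$$\mathbb E(\hat g-v)^2\le\frac{2(1-v)}m\le2s^2,\qquad s_m(t)\le s+\sqrt{|t-v|\,s}.\tag{6}$$
It also gives $s\le2/\sqrt m$ and $v+s\ge1/\sqrt m$.

For $v<1$, let $\theta=\operatorname{artanh}v$. The law of $\hat g$ has density proportional to $e^{m\theta\hat g}$ with respect to its law at $v=0$. Hence
$$\mathbb E[\operatorname{sign}\hat g\mid\hat v]=\tanh(m\theta\hat v)\ge\tanh(mv\hat v).\tag{7}$$
The corresponding density of $\hat v$ is proportional to $\cosh(m\theta\hat v)$. For $\theta\ge\theta'\ge0$, the ratio $\cosh(\theta t)/\cosh(\theta't)$ is nondecreasing in $t\ge0$. Thus $\hat v$ is stochastically nondecreasing in $v$. This ordering and the lower bound in (7) hold trivially at $v=1$.

Define $G_m(v)=v\,\mathbb E\psi_m(\hat g)$. Since $\psi_m$ is odd, step 3 of Algorithm 3 produces expected correlation $G_m(|g(h)|)$.

**Lemma 9.** For all $m\ge1$ and $v\in[0,1]$,
$$G_m(v)\ge v-6s,\qquad\frac{v^2}{v+560s}\le G_m(v)\le\frac{v^2}{v+s/72}.$$

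*Proof.* The case $v=0$ is immediate. For $v>0$, write $\varphi=\mathbb E\psi_m(\hat g)$. We bound $\varphi$ and $1-\varphi$ from both sides.

*Lower bound on $\varphi$.* For unbiased signs, $m\hat g^2$ has mean one and second moment at most three. The Paley–Zygmund inequality and the stochastic ordering give $\Pr(\hat v\ge1/(2\sqrt m))\ge3/16$ for every $v$. On this event, $\psi_m(\hat v)\ge1/5$. By (7),
$$\varphi\ge\frac3{80}\tanh\frac{v\sqrt m}2\ge\frac{v}{80(v+s)}.$$
The last step uses $v\sqrt m\ge v/(v+s)$ and $\tanh(u/2)\ge u/3$ on $[0,1]$.

*Upper bound on $\varphi$.* The KL divergence of a sign with mean $v$ from an unbiased sign is at most $v^2$. For unbiased signs, $\psi_m(\hat g)$ has mean zero. Since $|\psi_m|\le1$, Pinsker's inequality gives $\varphi\le v\sqrt{2m}\le3v/s$. Together with $\varphi\le1$, this yields $\varphi\le4v/(v+s)$.

*Upper bound on $1-\varphi$.* We have
$$v-v\psi_m(\hat g)=(v-\hat v)+\big(\hat v-\hat g\psi_m(\hat g)\big)+(\hat g-v)\psi_m(\hat g)\le2|\hat g-v|+s_m(\hat v).$$
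By (6), $s_m(\hat v)\le\frac32s+\frac12|\hat g-v|$ and $\mathbb E|\hat g-v|\le\sqrt2s$. Hence $v(1-\varphi)\le6s$, which is the first claim. Together with $\varphi\ge0$, this yields $1-\varphi\le7s/(v+s)$.

*Lower bound on $1-\varphi$.* By Chebyshev's inequality, $|\hat g-v|\le2s$ with probability at least $1/2$. On this event, (6) with its two arguments exchanged gives
$$s\le s_m(\hat v)+\sqrt{2s\,s_m(\hat v)}\le2s_m(\hat v)+s/2.$$
Thus $s_m(\hat v)\ge s/4$, and
$$1-\psi_m(\hat g)\ge\frac{s_m(\hat v)}{\hat v+s_m(\hat v)}\ge\frac{s}{4v+9s}.$$
It follows that $1-\varphi\ge s/(18(v+s))$.

The four bounds give $v/(560s)\le\varphi/(1-\varphi)\le72v/s$. Rearranging proves the second claim. ∎

### C.2 Analysis of One Round

**Lemma 10.** Condition on $h$ and $h'$ before step 2. Let $v=|g(h)|$ and $v'=|g(h')|$, and let $U$ be the absolute correlation of the selected classifier. Then
$$\mathbb EG_m(U)\ge\frac{v^2}{2v+1120\,s_m(v)}\tag{8}$$
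and
$$\mathbb EG_m(U)\ge\max_{t\in\{v,v'\}}\big(t-27s_m(t)\big).\tag{9}$$

*Proof.* If $v'\ge v$, then $U\ge v$ always. If $v'<v$, the estimate for $h$ stochastically dominates the independent estimate for $h'$, so a switch has probability at most $1/2$. In either case, $\Pr(U\ge v)\ge1/2$. The lower bound $t^2/(t+560s_m(t))$ on $G_m(t)$ is nonnegative and increasing in $t$. This proves (8).

For (9), put $\bar v=\max\{v,v'\}$, $\bar s=s_m(\bar v)$ and $\delta=|v-v'|$. We first show that $\bar v-\mathbb EU\le6\bar s$, which is clear if $\delta=0$. Otherwise, the worse classifier is selected only if the two absolute estimation errors sum to at least $\delta$. The variances of the two empirical correlations sum to at most
$$\frac{2(1-\bar v)+2(1-\bar v+\delta)}m\le4\bar s^2+2\delta\bar s.$$
Markov's inequality for the squared sum of the errors gives
$$\bar v-\mathbb EU\le\min\{\delta,\ 8\bar s^2/\delta+4\bar s\}\le6\bar s.$$

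By Lemma 9, concavity of $s_m$, and (6),
$$\mathbb EG_m(U)\ge\mathbb EU-6s_m(\mathbb EU)\ge\bar v-6\bar s-6(1+\sqrt6)\bar s\ge\bar v-27\bar s.$$
Since $t-27s_m(t)$ is increasing, (9) follows. ∎

### C.3 Proof of Theorem 5

The output changes only at the end of a round. The initial expected correlation is zero and $G_1\ge0$, so the first round does not increase the risk.

Consider a later round with block size $m$. Condition on the classifier $h$ selected in the previous round, without conditioning on that round's step 3. Put $v=|g(h)|$ and $s=s_m(v)$. We have $s_{m/K}(v)\ge\sqrt K\,s=10^5s$. By Lemma 9, the previous output has expected correlation
$$G_{m/K}(v)\le\frac{v^2}{v+1388s}.$$
If $v\le268s$, this is at most the right side of (8). If $v>268s$, then
$$v-\frac{v^2}{v+1388s}=\frac{1388sv}{v+1388s}\ge\frac12\min\{v,1388s\}\ge27s,$$
so it is at most the right side of (9). For every proposal $h'$, the new expected correlation is therefore at least $G_{m/K}(v)$. Averaging over $h'$ and $h$ proves monotonicity.

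For the risk bound, use (9) with $t=v'$, together with $1-v'\le2L(h')$. The conditional risk of the output is at most
$$L(h')+\frac{27}2\Big(\sqrt{2L(h')/m}+\frac1m\Big).$$
Jensen's inequality gives the stated bound. The rounds through block size $m$ use at most $5m$ examples, so the last completed round has $n<5Km$. ∎

## D Proof of the Lower Bound

We use labels $\{0,1\}$. For a line $a$ and $\theta\in(0,1)$, define $D_{a,\theta}$ as follows. Draw $t$ uniformly from $\mathbb F$, or from $[0,1]$ if $\mathbb F=\mathbb R$. The point is $(t,a_0+a_1t)$, and its label is an independent Bernoulli$(\theta)$ variable.

Let $\omega(a',a)$ be the probability that this point lies on the line $a'$. Then
$$L(a')=\theta+(1-2\theta)\,\omega(a',a).\tag{10}$$
Draw $a$ uniformly in the finite case, and from the standard Gaussian on $\mathbb R^2$ in the real case. Let $O_n(\theta)$ be the expectation of $\omega(M(S_n),a)$, including this draw. Equivalently, $O_n(\theta)$ is the probability that a fresh point lies on the output line.

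For $\theta<1/2$, monotonicity under each $D_{a,\theta}$ and (10) imply
$$O_n(\theta)\le O_1(\theta)\quad\text{for all }n\ge1.\tag{11}$$
Put $\theta_\pm=(1\pm\tau)/2$, where $0<\tau\le1/2$. Under $\theta_+$, the excess risk averaged over $a$ is $\tau(1-O_n(\theta_+))$.

**Finite fields.** Given one example, $a$ is uniform over the $r$ lines through the observed point. Distinct lines have overlap at most $1/r$. Hence $O_1(\theta_-)\le2/r$, and (11) gives $O_n(\theta_-)\le2/r$.

The experiments with $\theta_+$ and $\theta_-$ differ only in the law of the $n$ labels. Their KL divergence is at most $n\tau\log\frac{1+\tau}{1-\tau}\le4n\tau^2$. By data processing,
$$O_n(\theta_+)\log(r/2)-\log2\le4n\tau^2.$$
Choose $\tau=\min\{1/2,\frac14\sqrt{\log(r/2)/n}\}$. Since $r\ge32$, we obtain $O_n(\theta_+)\le1/2$. Some line $a$ therefore gives excess risk at least $\tau/2$, which proves Theorem 7(i).

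**The real field.** Take $\tau=1/2$. Given one example, the conditional law of $a$ has no atoms, and distinct lines have overlap zero. Thus $O_1(\theta_-)=0$, and (11) gives $O_n(\theta_-)=0$ for every $n\ge1$.

For each $n$, the experiments with $\theta_+$ and $\theta_-$ are mutually absolutely continuous. Hence $O_n(\theta_+)=0$ as well. There are only countably many $n$, so for almost every $a$ the expected overlap under $D_{a,3/4}$ is zero at all sample sizes. For such an $a$, the learner has risk $3/4$, while the line $a$ has risk $1/4$. This proves Theorem 7(ii). ∎
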